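# BEHAVIORAL PORTFOLIO SELECTION ALONG RANDOM WALKS: SHARP RATES AND THE COST OF NONCONCAVITY

Claude

*Autonomous unpublished manuscript*

We determine how fast portfolio problems in $n$-period markets with bounded i.i.d. returns approach a Black–Scholes limit with positive risk premium. The markets may be incomplete, and wealth is nonnegative. Uniformly over laws on a bounded interval, the capital needed to attain a law has an explicit skewness correction of order $n^{-1/2}$. The remainder is $O(1/n)$ in complete and $O(\log n/n)$ in incomplete markets. Corresponding error bounds hold for rank-dependent and prospect-theory values under a joint growth condition on the utility and the slope of the distortion. For concave utilities of sublinear power growth, we expand the value up to $O(1/n)$; incompleteness enters through an entropy of the optimal payoff. For utilities with one interval of nonconcavity and mild conditions at its ends, concavification causes an exponentially small error in complete markets, but an error of exact order $\log n/n$ in incomplete ones. If the noise is symmetric and has no atom at its extreme values, we find the constant, which involves a Chernoff information.

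KEY WORDS: portfolio selection, nonconcave utility, probability distortion, incomplete markets, rate of convergence, concavification.

## 1. INTRODUCTION

Behavioral portfolio problems are tractable in complete continuous-time markets. There every law of terminal wealth has an explicit price (Dybvig 1988), and a nonconcave utility can be replaced by its concave envelope (Reichlin 2013). With finitely many trading dates, and with returns that take more than two values, both tools are lost. It therefore matters how accurately the continuous-time solutions describe such markets.

Reichlin (2016) proves convergence of behavioral values along sequences of complete markets. He proposes binomial models as a numerical method, and his central step for nonconcave utility is to show that the error of concavification vanishes. For concave utility, Kreps and Schachermayer (2020) prove convergence along incomplete random-walk markets when the asymptotic elasticity is below one; see also Hubalek and Schachermayer (2021). Bayraktar, Dolinsky, and Guo (2020) treat concave utility in more general models and ask whether Reichlin's theorem extends to incomplete markets. None of these results gives a rate.

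We develop the quantitative theory for random-walk markets, complete or not. Let the bounded standardized noise $\zeta$ have skewness $\kappa_3$, and put $\kappa=E[\zeta^4]-\kappa_3^2-1$. The market is complete exactly when $\kappa=0$. There are three main findings.

First, there is an error bound that does not refer to preferences. Over all laws on $[0,1]$, the largest error in the price has exact order $n^{-1/2}$ if $\kappa_3\ne0$. If $\kappa_3=0$, the order is $\log n/n$ in incomplete markets and $1/n$ in the complete one. These orders also bound the error for rank-dependent and prospect-theory values, under a growth condition that allows discontinuous utilities.

Second, for a concave utility of sublinear power growth we find the cost of incompleteness up to $O(1/n)$. It is determined by the entropy of a probability measure built from the increments of the optimal Black–Scholes payoff. If this measure has information dimension $d$, the investor in effect loses $\big(\frac\kappa4(1-d)+o(1)\big)\log n$ of the $n$ periods.

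Third, nonconcavity has a cost of its own. Suppose the utility lies below its envelope on one interval and satisfies Assumption 2.6. To end outside that interval in an incomplete market, the investor must stop investing the corresponding layer of wealth early and use the remaining periods to gamble it to an endpoint. For symmetric noise without atoms at its extreme values, this takes asymptotically $\log n/(2\rho)$ periods, where $\rho$ is the Chernoff information of an all-in bet.

Rates are known in several neighboring problems. Rogers (2001) studies infrequent rebalancing for power utility, Diener and Diener (2004) expand binomial option prices, and Gobet and Temam (2001) show that irregular payoffs slow down discrete hedging. Pearson's inequality $\kappa\ge0$ plays a role in Fukasawa's (2011) analysis of discretization errors. Our trading rule is a corrected wealth-feedback rule. For goal reaching, the Gaussian rule is in Browne (1999), and Martinez-Taboada and Ramdas (2026) use it for bounded bets. We also borrow Lindeberg's replacement method, moment matching by a law with a Gaussian component (Tao and Vu 2011), de Bruijn's identity (Stam 1959), Skorokhod's two-point embedding, and bold play (Dubins and Savage 1965). Lemma 6.2 is akin to the fact that adaptivity does not improve the exponent of Chernoff (1952); see Hayashi (2009).

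Section 2 states the results and Section 3 gives applications. Sections 4, 5, and 6 contain the proofs for concave utility, for laws and behavioral values, and for the cost of nonconcavity.

## 2. PROBLEM FORMULATION AND MAIN RESULTS

Let $g_t$ be the centered normal density with variance $t$, let $g=g_1$, and let $\Phi$ be the standard normal distribution function. Write $\langle p\rangle=p\wedge(1-p)$, and let $\mathcal H$ denote Shannon entropy. Positive constants $c,C$ may change from line to line and do not depend on $n$. All statements concern sufficiently large $n$.

### 2.1. Sequence of Models

Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d. with mean zero, variance one, and $B=\|\zeta\|_\infty<\infty$. Put
$$\kappa_3=E[\zeta^3],\qquad \psi=\zeta^2-\kappa_3\zeta-1,\qquad \kappa=E[\psi^2]=E[\zeta^4]-\kappa_3^2-1 .$$
Fix a Sharpe ratio $\theta>0$ and let $\varepsilon=\theta/\sqrt n$. In the $n$th market, interest is zero and the stock return in period $k$ is a fixed positive multiple of $(\zeta_k+\varepsilon)/\sqrt n$. A *wealth process* is thus a nonnegative process
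$$X_k=X_{k-1}+H_k(\zeta_k+\varepsilon),\qquad k=1,\dots,n,$$
where the stake $H_k$ is a function of $\zeta_1,\dots,\zeta_{k-1}$. Let $C^n(x)$ be the set of payoffs $0\le f\le X_n$ with $X_0=x$.

A *pricing density* is the density of an equivalent martingale measure. One example is $\varphi^n=\prod_{k\le n}(1-\varepsilon\zeta_k)$. The market is complete if and only if $\zeta$ takes two values, that is, $\kappa=0$. We set
$$\ell_n=1\ \text{ if }\kappa=0,\qquad \ell_n=\log n\ \text{ if }\kappa>0 .$$

The index $0$ refers to the Black–Scholes market. Its pricing density is $\varphi^0=\varphi(W)$, where $W$ is standard normal and $\varphi(a)=e^{-\theta a-\theta^2/2}$. Its budget set is $C^0(x)=\{f\ge0:E[\varphi^0f]\le x\}$.

We describe a law on $[0,K]$ by its survival function $S$. Its *price* is
$$c^n(S)=\inf\{x:\text{ some }f\in C^n(x)\text{ has }P[f>t]\ge S(t)\text{ for all }t\}.$$
Define
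$$L_0(p)=\Phi\big(\Phi^{-1}(p)-\theta\big),\qquad L_1(p)=\frac\theta6\big(\Phi^{-1}(p)-2\theta\big)\,g\big(\Phi^{-1}(p)-\theta\big).$$
Dybvig's formula reads $c^0(S)=\int_0^KL_0(S(t))\,dt$.

### 2.2. Main Results

**THEOREM 2.1.** *For $\eta\in(0,1)$ and $N\ge1$, there is $C$ such that every law on every interval $[0,K]$ satisfies*
$$\Big|c^n(S)-c^0(S)-\frac{\kappa_3}{\sqrt n}\int_0^KL_1(S(t))\,dt\Big|\le C\,\frac{\ell_n}{n}\int_0^K\langle S(t)\rangle^{1-\eta}dt+CKn^{-N}.$$
*The supremum of $|c^n(S)-c^0(S)|$ over laws on $[0,1]$ has exact order $n^{-1/2}$ if $\kappa_3\neq0$, and exact order $\ell_n/n$ if $\kappa_3=0$.*

**DEFINITION 2.2.** A *utility* is a nonconstant, nondecreasing, upper semicontinuous function $U:[0,\infty)\to[-\infty,\infty)$ that is finite on $(0,\infty)$ and satisfies $U(t)\le C(1+t^\gamma)$ for some $\gamma\in(0,1)$.

The behavioral problem is
$$v^n(x)=\sup_{f\in C^n(x)}V(f),\qquad V(f)=\int_0^\infty w_u\big(P[U(f)>u]\big)\,du .$$

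**ASSUMPTION 2.3.** The utility $U$ is nonnegative. The function $(u,p)\mapsto w_u(p)$ is measurable. Each $w_u$ is an absolutely continuous nondecreasing map of $[0,1]$ onto itself, and $w_u'(p)\le C\langle p\rangle^{\alpha-1}$ uniformly in $u$, where $\gamma<\alpha\le1$.

Rank-dependent utility is the case $w_u=w$. Cumulative prospect theory is obtained, up to an additive constant, by taking $w_u=w_+$ above the reference level and $w_u(p)=1-w_-(1-p)$ below it. The distortion of Tversky and Kahneman (1992) with exponent $\alpha$ satisfies the slope bound. The restriction $\gamma<\alpha$ is also imposed by Reichlin (2016).

**THEOREM 2.4.** *Under Assumption 2.3, for every $x>0$,*
$$|v^n(x)-v^0(x)|\le C\Big(\frac{|\kappa_3|}{\sqrt n}+\frac{\ell_n}{n}\Big).$$
*The values in two $n$-period markets with the same $\theta$ and $\kappa_3$ differ by $O(\log n/n)$.*

For expected utility we obtain exact terms. Let $u^n(x,U)=\sup_{f\in C^n(x)}E[U(f)]$. Let $J(y)=\sup_t\{U(t)-ty\}$ and $I=-J'_-$, and let $U_c$ be the concave envelope of $U$. The growth condition gives $I(y)\le C(1+y^{-C})$. For $y>0$, put
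$$G(a)=I\big(y\varphi(a)\big),\qquad \Delta(y)=\int g(a+\theta)\,dG(a),$$
and let $A_y$ have the law $g(a+\theta)\,dG(a)/\Delta(y)$. Finally, put
$$D_n(A)=\log\sqrt n-\mathcal H\big(\lfloor\sqrt n\,A\rfloor\big).$$

Fix a capital $0<x<I(0+)$, that is, below satiation. Let $y$ be the unique solution of $E[\varphi^0I(y\varphi^0)]=x$, and write $\Delta=\Delta(y)$ and $A=A_y$. Since $\varphi^0$ has a continuous law, $G(W)$ is optimal for both $U$ and $U_c$, and $u^0(x,U)=u^0(x,U_c)$. The number $\Delta$ is the initial volatility of optimal wealth. The law of $A$ records which parts of the payoff produce this volatility.

**THEOREM 2.5.** *For every concave utility and $0<x<I(0+)$,*
$$u^n(x,U)=u^0(x,U)+\theta y\Delta\Big(\frac{\kappa_3\,(E[A]+2\theta)}{6\sqrt n}-\frac{\kappa\,D_n(A)}{4n}\Big)+O\Big(\frac1n\Big).$$

**ASSUMPTION 2.6.** We have $\{U<U_c\}=(x_1,x_2)$ with $0\le x_1<x_2<\infty$, and $[x_1,x_2]$ is a maximal interval on which $U_c$ is affine. Moreover, $U(x_2)-U(t)\le C(x_2-t)$ for $t\in(x_1,x_2)$.

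Let $y_*>0$ be the slope of $U_c$ on this interval, and define $a_*$ by $y\varphi(a_*)=y_*$. Put
$$\Gamma=y\,(x_2-x_1)\,g(a_*+\theta),\qquad \rho=-\log\inf_{0<s\le1}E\big[(1+\zeta/B)^s\big]>0 .$$

**THEOREM 2.7.** *Let Assumption 2.6 hold and $0<x<I(0+)$. The difference $u^n(x,U_c)-u^n(x,U)$ is $O(e^{-cn})$ if $\kappa=0$, and has exact order $\log n/n$ if $\kappa>0$. If $\zeta$ is symmetric and $P[\zeta=B]=0$, then*
$$u^n(x,U_c)-u^n(x,U)\sim\frac{\theta\,\Gamma}{4\rho}\,\frac{\log n}{n}.$$

## 3. APPLICATIONS

### 3.1. Numerical Computation of the Value

Under Assumption 2.3, the symmetric binomial scheme of Reichlin (2016, Section 3.1) has error $O(1/n)$, even for discontinuous utilities. Every real number is the skewness of a two-point law. Hence each incomplete random-walk market has a binomial counterpart that reproduces its behavioral values up to $O(\log n/n)$.

### 3.2. Which Investors Pay the Logarithm?

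The information dimension of $A$ is $d=\lim_n\mathcal H(\lfloor\sqrt nA\rfloor)/\log\sqrt n$, when the limit exists. If the law of $A$ has no singular continuous part, then $1-d$ is the total mass of its atoms (Rényi 1959).

We have $\partial_\theta u^0=y\Delta$, and dropping $k\ll n$ periods lowers $\theta$ by about $\theta k/(2n)$. The entropy term in Theorem 2.5 is therefore worth $\big(\frac\kappa4(1-d)+o(1)\big)\log n$ periods.

**COROLLARY 3.1.** *Let $\kappa_3=0$, $\kappa>0$, and $0<x<I(0+)$. If $U$ is concave and $A$ has a bounded density, then $u^0(x,U)-u^n(x,U)=O(1/n)$. For every nonnegative utility that is not concave, this difference has exact order $\log n/n$.*

*Proof.* A bounded density and a finite first moment give $D_n(A)=O(1)$. If $U$ is not concave, then $U_c$ has an affine piece with positive slope, so $A$ has an atom of some mass $p>0$. Conditioning on whether $A$ equals this atom and using (A.1) gives $D_n(A)\ge p\log\sqrt n-C$. The lower bound follows from $U\le U_c$ and Theorem 2.5, and the upper bound from Theorem 2.4. □

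### 3.3. An S-Shaped Investor

Let $U(t)=(t-b)^\gamma$ for $t\ge b$ and $U(t)=-k(b-t)^\gamma$ for $0\le t<b$, with $b,k>0$. Assumption 2.6 holds with $x_1=0$, and $G$ is smooth apart from one jump. For symmetric noise with $P[\zeta=B]=0$, Theorems 2.5 and 2.7 give
$$u^0(x,U)-u^n(x,U)\sim\frac{\theta\,\Gamma}{2}\Big(\frac\kappa4+\frac1{2\rho}\Big)\frac{\log n}{n}.$$
For uniform noise, $\kappa=4/5$ and $e^{-\rho}=\min_s2^s/(1+s)=(e\log2)/2$. The two terms in parentheses are then $0.2$ and about $8.38$. The concavified problem accounts for less than three percent of the leading error.

## 4. THE EXPANSION FOR CONCAVE UTILITY

In this section $U$ is concave. We work with $\tilde u^n(y)=\sup_{x>0}\{u^n(x,U)-xy\}$.

**PROPOSITION 4.1.** *We have*
$$\tilde u^n(y)=E[J(y\varphi^0)]+\theta y\Delta(y)\Big(\frac{\kappa_3(E[A_y]+2\theta)}{6\sqrt n}-\frac{\kappa D_n(A_y)}{4n}\Big)+O\Big(\frac1n\Big).\tag{4.1}$$
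*This holds uniformly for $y,\theta$ in compact subsets of $(0,\infty)$, and for utilities with common bounds $I(t)\le C(1+t^{-C})$ and $\Delta(y)\ge c$.*

*If $\kappa>0$, there are a pricing density $Y$ and a wealth process $X$ for which $E[J(yY)]$ and $E[U(X_n)]-yX_0$ both equal $\tilde u^n(y)+O(1/n)$. The capital $X_0$ is continuous in $y$ and tends to $E[\varphi^0I(y\varphi^0)]$.*

Dividing $U$ by $y$, we may take $y=1$. Until Section 4.4 we assume $\kappa>0$.

The plan is to compare the market with a smooth complete market whose noise has the same first four moments. In each period, the investor loses an amount proportional to a Fisher information. These losses add up to an entropy.

### 4.1. A Reference Walk

**LEMMA 4.2.** *For small $\sigma>0$ and $\varepsilon\le1/(2B+2)$, there is $\zeta'$, independent of $W$ and with $|\zeta'|\le B+1$, such that the variable $\zeta^\circ$ defined by*
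$$1-\varepsilon\zeta^\circ=e^{-\varepsilon\sigma W-\varepsilon^2\sigma^2/2}(1-\varepsilon\zeta')$$
*has the same first four moments as $\zeta$.*

*Proof.* The first four moments of $\zeta$ form an interior point of the convex set of moment vectors of laws on $[-B-1,B+1]$. Otherwise a nonzero polynomial of degree at most four would be nonnegative on that interval and vanish on the support of $\zeta$. It would then have three double roots. The map from the moments of $\zeta'$ to those of $\zeta^\circ$ is affine and within $O(\sigma)$ of the identity, uniformly in $\varepsilon$. The claim follows. □

Put $\tau(\xi)=-\varepsilon^{-1}\log(1-\varepsilon\xi)$ and $\tau^\circ=\tau(\zeta^\circ)$. Let $\Sigma_m$ be a sum of $m$ independent copies of $\tau^\circ$, with density $p_m$. It is a Gaussian variable of variance $\sigma^2m$ plus $m$ bounded independent terms, and its mean is $O(\varepsilon m)$. Hoeffding's and Chebyshev's inequalities give, for $1\le m\le n$,
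$$c\,m^{-1/2}e^{-Cz^2/m}\le p_m(z)\le C\,m^{-1/2}e^{-cz^2/m}.\tag{4.2}$$

The state $z$ stands for marginal utility $e^{-\varepsilon z}$, so $z=\sqrt n(a+\theta/2)$ corresponds to $\varphi(a)$. The index $m$ counts remaining periods. Let $i(z)=I(e^{-\varepsilon z})$ and $\nu(dz)=e^{-\varepsilon z}di(z)=d(U\circ i)(z)$. Define
$$j_m(z)=E\big[J(e^{-\varepsilon(z+\Sigma_m)})\big],\qquad f_m(z)=E\big[e^{-\varepsilon\Sigma_m}i(z+\Sigma_m)\big],$$
$$h_m(z)=E\big[U(i(z+\Sigma_m))\big],\qquad r_m(z)=\int p_m(b-z)\,\nu(db)>0 .$$
In the reference market, $j_m$ is the dual value, $f_m$ the optimal wealth, and $h_m$ its expected utility. With $\mathcal PF(z)=E[F(z+\tau^\circ)]$, we have
$$j_{m+1}=\mathcal Pj_m,\qquad r_{m+1}=\mathcal Pr_m,\qquad f_{m+1}(z)=E[(1-\varepsilon\zeta^\circ)f_m(z+\tau^\circ)],$$
$$h_m=j_m+e^{-\varepsilon z}f_m,\qquad j_m'=\varepsilon e^{-\varepsilon z}f_m,\qquad f_m'=e^{\varepsilon z}r_m .$$

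Errors will be measured by $R_m=g_{3\sigma^2m}*r_m$. Note that $g_t*r_m\le2R_m$ for $0\le t\le3\sigma^2m$. Lemma A.1 gives, for fixed $k\geq 0$ and $q\ge1$,
$$|r_m^{(k)}(z+u)|\le C\,m^{-k/2}e^{Cu^2/m}\,r_m(z)^{1-1/q}R_m(z)^{1/q}.\tag{4.3}$$

Distorted probabilities will require estimates that are accurate in the tails. Fix $\eta\in(0,1)$ and $\Lambda\ge1$. For $2\theta+2\le\lambda\le\Lambda\sqrt{\log n}$, put
$$\|G\|=\int e^{(1+\eta)\lambda^2/2-\lambda|a|}\,\varphi(a)\,dG(a).$$
Choose $\sigma$ so small that also $3\sigma^2\le\eta$ and $\sigma^2\Lambda^2\le1/5$.

**PROPOSITION 4.3.** *There are an integer $M$ and a constant $C$, independent of $U$ and $\lambda$ and locally uniform in $\theta$, with the following property. Put*
$$\mathcal E=E[(r_M\log r_M)(\Sigma_{n-M})]-r_n(0)\log r_n(0).$$
*There are a pricing density $Y$ and a wealth process with $X_0=f_n(0)$ such that all three terms in*
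$$E[U(X_n)]-X_0\le\tilde u^n(1)\le E[J(Y)]$$
*lie within $C\|G\|/n$ of $j_n(0)-\kappa\varepsilon\mathcal E/4$.*

The integer $M$ is chosen last. In particular, it is so large that the factors $e^{C(\tau^\circ)^2/m}$ below have bounded moments of the required orders for $m\ge M$.

### 4.2. Perturbed Walks

Let $\beta_m=m^{-2/5}$. A *perturbed walk* is a process with $Z_n=0$ and
$$Z_m=Z_{m+1}+\tau(\xi_m),\qquad m=n-1,\dots,M,$$
where $\xi_m$ is known at date $n-m$ and
$$|\xi_m|\le B+1,\qquad |E'[\xi_m]|+|E'[\xi_m^2]-1|\le C\beta_m^2 .$$
Here $E'$ is conditional expectation at the preceding date. Put
$$s_m=\frac{r_m'}{2r_m}+\varepsilon,\qquad F_m=r_ms_m^2 .$$

**LEMMA 4.4.** *Let $\mu=\pm\lambda/\sqrt n$ and $\mathsf m=E[e^{\mu\tau^\circ}]$. Every perturbed walk has the following properties for $M\le m\le n$.*

1. *If $F$ is the convolution of $g_{\sigma^2m}$ with a positive measure, then $E[F(Z_m)]\le Cn^{-1/2}\,\mathsf m^{n-m}\int e^{-\mu z}F(z)\,dz$.*
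2. *$E[R_m(Z_l)]\le Cn^{-1/2}\|G\|$ for $m\le l\le(m+2)\wedge n$.*
3. *$\sum_{m=M}^{n-1}E[F_m(Z_{m+1})]=\mathcal E/2+O(n^{-1/2}\|G\|)$.*

*Proof.* The first two conditional moments of $\tau(\xi_l)$ differ from those of $\tau^\circ$ by $O(\beta_l^2)$ and $O(\beta_l)$. Suppose $|F^{(k)}(z+u)|\le Cl^{-k/2}e^{Cu^2/l}F^*(z)$ for $k=1,2,3$. Taylor's formula then gives
$$|E'[F(Z_l)]-\mathcal PF(Z_{l+1})|\le C\beta_l^3F^*(Z_{l+1}).\tag{4.4}$$
We also note that $\mathsf m\ge1$ by Jensen's inequality, and that $\mu^2l\le\Lambda^2\log l$ for $3\le l\le n$.

1) The inequality $g_t(v)\le(2\pi t)^{-1/2}e^{\mu v+\mu^2t/2}$ gives the asserted bound for $\mathcal P^{n-m}F(0)$, that is, for the reference walk.

Let $C_m$ be the best constant for $Z_m$. By Lemma A.1, (4.4) applies to $\mathcal P^{l-m}F$ with $F^*=g_{\sigma^2l}*\mathcal P^{l-m}F$. The extra convolution multiplies the Laplace transform by $e^{\mu^2\sigma^2l/2}\le l^{1/10}$. Telescoping yields
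$$C_m\le C+C\sum_{l=m}^{n-1}l^{-11/10}C_{l+1}.$$
The discrete Gronwall inequality bounds $C_m$.

2) Split $\nu$ into the parts with $a\ge0$ and $a<0$, and choose the sign of $\mu$ accordingly. For each part,
$$\int e^{-\mu z}R_m(z)\,dz=e^{3\sigma^2\mu^2m/2}\,\mathsf m^m\int e^{-\mu b}\nu(db).$$
By (A.2), $\mathsf m^ne^{-\mu b}\le Ce^{\lambda^2/2-\lambda|a|}$ for $b=\sqrt n(a+\theta/2)$. Now apply part 1. The same bound holds for the reference walk.

3) We first replace $Z$ by the reference walk. Each derivative of $F_m$ is a sum of terms $r_m\varepsilon^j\prod_i(r_m^{(k_i)}/r_m)$. Lemma A.1, with $q$ equal to the number of factors, gives $|F_m^{(k)}|\le Cm^{-1-k/2}g_{\sigma^2m}*r_m$. Hence, for $l\ge m$ and $k\le3$,
$$|(\mathcal P^{l-m}F_m)^{(k)}(z+u)|\le C\,m^{-1}l^{-k/2}e^{Cu^2/l}R_l(z).$$
To see this, differentiate $F_m$ if $l\le2m$, and the Gaussian factor of $\mathcal P^{l-m}$ if $l>2m$; in both cases use Lemma A.1 with $q=1$. By (4.4) and part 2,
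$$\big|E[F_m(Z_{m+1})]-E[F_m(\Sigma_{n-m-1})]\big|\le Cm^{-6/5}n^{-1/2}\|G\|,$$
which is summable in $m$.

Next we show that
$$\mathcal P(r_m\log r_m)-r_{m+1}\log r_{m+1}=\frac{(r_m')^2}{2r_m}+O(m^{-3/2}R_m).\tag{4.5}$$
Let $\Theta(v)=(1+v)\log(1+v)-v$, so that $|\Theta(v)-v^2/2|\le|v|^3/2$ for $v\ge-1$. With $v=r_m(z+\tau^\circ)/r_m(z)-1$, the left side of (4.5) is $r_m\big(E[\Theta(v)]-\Theta(E[v])\big)$. We have $E[\tau^\circ]=O(\varepsilon)$ and $E[(\tau^\circ)^2]=1+O(\varepsilon)$. So (4.3) with $q=4$ shows that $E[v^2]-(r_m'/r_m)^2$, $E|v|^3$, and $E[v]^2$ are all $O(m^{-3/2}R_m/r_m)$. This proves (4.5).

Along the reference walk, the left side of (4.5) telescopes to $\mathcal E$. Finally,
$$F_m=\frac{(r_m')^2}{4r_m}+\varepsilon r_m'+\varepsilon^2r_m .$$
The last two terms contribute $(n-M)\big(\varepsilon r_{n-1}'(0)+\varepsilon^2r_{n-1}(0)\big)=O(R_{n-1}(0))$, which part 2 bounds. □

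### 4.3. A Pricing Density and a Strategy

*Proof of Proposition 4.3.* The two displayed inequalities hold for all $X$ and $Y$. We must bound the first term from below and the last from above.

Call $z$ *$m$-good* if $r_m(z)\ge m^{-K_0}R_m(z)$, and *$m$-bad* otherwise. The exponent $K_0$ is fixed in step 1.

1) *The loss from stopping.* By Jensen's inequality under the density $e^{-\varepsilon\Sigma_m}$,
$$h_m(z)-U(f_m(z))\le E\big[(1-e^{-\varepsilon\Sigma_m})U(i(z+\Sigma_m))\big]=\int E\big[1-e^{-\varepsilon\Sigma_m};\,\Sigma_m>b-z\big]\,\nu(db).$$
The variable $1-e^{-\varepsilon\Sigma_m}$ has mean zero and variance $O(\varepsilon^2m)$. Cauchy–Schwarz and (4.2) give a constant $c_0\le1/(2\sigma^2)$ such that, for $l\in\{m,m+1\}$,
$$h_l(z)-U(f_l(z))\le C\varepsilon\sqrt m\int e^{-c_0(b-z)^2/m}\,\nu(db).$$
Split the integral at $(b-z)^2=K_1m\log m$ and use the lower bound in (4.2). The right side is at most
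$$C\varepsilon\big(m^{1+CK_1}r_m(z)+m^{1-c_0K_1/2}\,g_{m/c_0}*\nu(z)\big).\tag{4.6}$$
As in Lemma 4.4(2), we have $E[g_{m/c_0}*\nu(Z_l)]\le Cm^{\Lambda^2/(2c_0)}n^{-1/2}\|G\|$.

Choose $K_1$ large, and then $K_0$ large. For every perturbed walk we obtain
$$E\big[(h_{m+1}-U\circ f_{m+1})(Z_{m+1});\ Z_{m+1}\text{ is }m\text{-bad}\big]\le Cm^{-2}\|G\|/n .\tag{4.7}$$
Also $E[(h_M-U\circ f_M)(Z_M)]\le C\|G\|/n$ by (4.6).

2) *One period.* Fix $m$ and $z$, and write $r=r_m(z)$ and $s=s_m(z)$. Define $\Psi$ by $\Psi(0)=0$ and
$$\Psi'(\xi)=e^{-\varepsilon z}\big(f_m(z+\tau(\xi))-f_m(z)\big).$$
Then $\Psi''(\xi)=e^{2\varepsilon\tau(\xi)}r_m(z+\tau(\xi))$ and
$$j_m(z+\tau(\xi))=j_m(z)+\varepsilon e^{-\varepsilon z}f_m(z)\,\xi+\varepsilon\Psi(\xi).$$

If $z$ is $m$-good, (4.3) with $q=10K_0$ gives
$$\Psi'(\xi)=r(\xi+s\xi^2+s'\xi^3)+O\big(r\beta_m^3\xi^4e^{C\tau(\xi)^2/m}\big),\tag{4.8}$$
with $s=O(\beta_m)$ and $s'=O(\beta_m^2)$. For large $M$, it also gives $r/2\le\Psi''\le2r$ on $[-B-1,B+1]$.

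Put $\hat\xi=\zeta-s\psi$. Since $\psi$ is orthogonal to $1$ and $\zeta$, and $E[\psi\zeta^2]=\kappa$,
$$E[\hat\xi]=0,\qquad E[\hat\xi\zeta]=1,\qquad E[\hat\xi^2]=1+\kappa s^2,$$
$$E[\hat\xi^3]=\kappa_3-3\kappa s+O(\beta_m^2),\qquad E[\hat\xi^4]=E[\zeta^4]+O(\beta_m).$$
Thus $E[\Psi(\hat\xi)]-E[\Psi(\zeta^\circ)]=r(\kappa s^2/2-\kappa s^2)+O(r\beta_m^3)$. It follows that
$$E[j_m(z+\tau(\hat\xi))]=j_{m+1}(z)-\frac{\kappa\varepsilon}2F_m(z)+O\big(\varepsilon\beta_m^3R_m(z)\big).\tag{4.9}$$

If $z$ is $m$-bad, put $\hat\xi=\zeta$. Then (4.9) still holds. Indeed, moment matching and (4.3) give $E[\Psi(\zeta)]-E[\Psi(\zeta^\circ)]=O(m^{-3/2}R_m)$, while $F_m\le Cm^{-1}(r_mR_m)^{1/2}\le C\beta_m^3R_m$.

3) *The pricing density.* In both cases $1-\varepsilon\hat\xi$ is positive, has mean one, and is orthogonal to $\zeta+\varepsilon$. Use these factors, with $z=Z_{m+1}$ and $\xi_m=\hat\xi$, in the first $n-M$ periods. Use $1-\varepsilon\zeta_k$ in the last $M$ periods. The product $Y$ is a pricing density, and $Z$ is a perturbed walk.

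The last $M$ factors move the state by at most a constant. By convexity of $J$,
$$E[J(Y)\mid Z_M=z]-J(e^{-\varepsilon z})\le C\varepsilon\,\nu([z-C,z+C])\le C\varepsilon\,r_M(z).$$
Moreover $J(e^{-\varepsilon z})\le j_M(z)$. Summing (4.9) and applying Lemma 4.4 gives the upper bound on $E[J(Y)]$.

4) *The strategy.* We construct a second perturbed walk, along which wealth equals $f_m(Z_m)$ until trading stops. Suppose wealth is $X=f_{m+1}(z)$ and $z$ is $m$-good. Stake
$$H=e^{\varepsilon z}r\,(1+\kappa_3s),$$
and let $X'=X+H(\zeta+\varepsilon)$. By (4.8),
$$e^{-\varepsilon z}(X-f_m(z))=E[(1-\varepsilon\zeta^\circ)\Psi'(\zeta^\circ)]=r(s-\varepsilon)+O(r\beta_m^2).$$
Consequently
$$e^{-\varepsilon z}(X'-f_m(z))=r(\zeta+\kappa_3s\zeta+s)+O(r\beta_m^2)=\Psi'(\hat\xi)+O(r\beta_m^2).$$
Since $\Psi''\ge r/2$, there is $\xi_m=\hat\xi+O(\beta_m^2)$ with $X'=f_m(z+\tau(\xi_m))>0$. This defines the next state.

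Consider the function
$$t\mapsto j_m(z+\tau(t))+e^{-\varepsilon z}(1-\varepsilon t)X'.$$
Its value at $\xi_m$ is $h_m(z+\tau(\xi_m))$, and its derivative is $\varepsilon(\Psi'(t)-\Psi'(\xi_m))$. Its values at $\xi_m$ and $\hat\xi$ therefore differ by $O(\varepsilon r\beta_m^4)$. Since $E[(1-\varepsilon\hat\xi)X']=X$, (4.9) yields
$$E[h_m(z+\tau(\xi_m))]=h_{m+1}(z)-\frac{\kappa\varepsilon}2F_m(z)+O\big(\varepsilon\beta_m^3R_m(z)\big).$$

Stop trading at the first bad state, or when $M$ periods remain. After an early stop, continue the walk with $\xi_m=\zeta_{n-m}$. Sum the last display up to the stopping time. As $F_m\ge0$, extending the sums to all $m\ge M$ can only lower the resulting bound. Step 1 and Lemma 4.4 now give
$$E[U(X_n)]\ge h_n(0)-\kappa\varepsilon\mathcal E/4-C\|G\|/n .$$
Since $h_n(0)=j_n(0)+X_0$, the proof is complete. □

Section 6 needs one further property of this strategy.

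**LEMMA 4.5.** *Suppose $U$ is affine with positive slope on $[x_1,x_2]$. Let $d_0(t)$ be the distance from $t$ to the complement of $(x_1,x_2)$. For each $s>0$, if $K_0$ is large enough, then $E[d_0(X_n)^s]\le Cn^{-1/2}$, locally uniformly in the multiplier $y$.*

*Proof.* Let $e^{-\varepsilon b}$ be the slope, so that $|b|\le C\sqrt n$. We have $i\le x_1$ to the left of $b$ and $i\ge x_2$ to its right. Cauchy–Schwarz and (4.2) give $d_0(f_m(z))\le Ce^{-c(z-b)^2/m}$.

The measure $\nu$ has an atom at $b$, so $r_m(z)\ge cm^{-1/2}e^{-C(z-b)^2/m}$. Also $R_m(z)\le Ce^{C\varepsilon|z|}\le Ce^{C(z-b)^2/m}$. An $m$-bad state therefore satisfies $(z-b)^2/m\ge cK_0\log m-C$. For large $K_0$, at such states,
$$d_0(f_{m+1}(z))^s\le Cm^{-2}g_{Cm}(z-b).$$
Likewise $d_0(f_M(z))^s\le Cg_{CM}(z-b)$ for all $z$. Sum over the possible stopping times and apply Lemma 4.4(1) with fixed $\lambda$. □

### 4.4. Putting Everything Together

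*Proof of Proposition 4.1.* Fix $\lambda$ so large that $\|G\|\le C$. Up to an affine function, $J$ is a mixture of puts and calls with strikes $\varphi(a)$ and weights $dG(a)$. Integrating Lemma A.2 and using put–call parity shows that $E[J(\varphi^n)]$ equals the right side of (4.1) without the entropy term. This settles the case $\kappa=0$.

For $\kappa>0$, the same expansion holds for $j_n(0)$. It remains to prove
$$\sqrt n\,\mathcal E=\Delta D_n(A)+O(1).\tag{4.10}$$
Lemma A.2 gives $\sqrt n\,r_n(0)=\Delta+O(n^{-1/2})$. Let $(b,Z)$ have the joint law
$$\nu(db)\,p_M(b-z)\,p_{n-M}(z)\,dz\,/\,r_n(0).$$
By (4.2), $E[b^2]\le Cn$ and $E[(b-Z)^2]\le C$.

Write $\mathcal H_d$ for differential entropy. The density of $Z$ is $r_Mp_{n-M}/r_n(0)$, so (4.2) gives
$$\mathcal E/r_n(0)=-\mathcal H_d(Z)-E[\log p_{n-M}(Z)]=\log\sqrt n-\mathcal H_d(Z)+O(1).$$
Given $b$, the density of $Z$ is $p_M(b-z)p_{n-M}(z)/p_n(b)$. Hence $\mathcal H_d(Z\mid b)=O(1)$, again by (4.2). Mutual information decreases under rounding, so
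$$\mathcal H(\lfloor b\rfloor)-\mathcal H(\lfloor b\rfloor-\lfloor Z\rfloor)+\mathcal H_d(Z\mid b)\le\mathcal H_d(Z)\le\mathcal H(\lfloor Z\rfloor).$$
By (A.1), $\mathcal H_d(Z)=\mathcal H(\lfloor b\rfloor)+O(1)$.

The density estimate in Lemma A.2 allows us to couple $b/\sqrt n-\theta/2$ with $A$ at mean distance $O(n^{-1/2})$. Another use of (A.1) proves (4.10).

Finally, $X_0=E[e^{-\varepsilon\Sigma_n}I(ye^{-\varepsilon\Sigma_n})]$. This is continuous in $y$, and the same density estimate gives its limit. □

*Proof of Theorem 2.5.* By concavity, $u^n(x,U)=\inf_{y'}\{\tilde u^n(y')+xy'\}$. The function $E[J(y'\varphi^0)]+xy'$ is smooth, with a minimum at $y$ and a positive second derivative there. By convexity, we may restrict $y'$ to a small neighborhood of $y$.

The skewness coefficient in (4.1) is smooth in $y'$. The variables $A_{y'}$ and $A_y$ can be coupled at mean distance $O(|y'-y|)$. So (A.1) gives $|D_n(A_{y'})-D_n(A_y)|\le C(1+\sqrt n|y'-y|)$. Therefore
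$$\tilde u^n(y')+xy'-\tilde u^n(y)-xy\ge c(y'-y)^2-\frac{C|y'-y|}{\sqrt n}-\frac Cn\ge-\frac Cn .$$
We conclude that
$$u^n(x,U)=\tilde u^n(y)+xy+O(1/n),\tag{4.11}$$
and (4.1) finishes the proof. □

## 5. PRICES OF LAWS AND BEHAVIORAL VALUES

To attain a law, we cut it into thin layers and solve a concave problem for each layer. The sum of the resulting payoffs dominates the law in the second order. Gambling during $O(\log n)$ final periods turns this into first-order dominance.

### 5.1. One Layer

Let $\pi_n(p)$ be the infimum of the capitals with which $E[X_n\wedge1]\ge p$ can be achieved. This function is convex and nondecreasing, and $\pi_n(p)\le p$. Put $L^n=L_0+\kappa_3n^{-1/2}L_1$.

**LEMMA 5.1.** *For all $\eta\in(0,1)$ and $N\geq 1$, uniformly in $p\in[0,1]$,*
$$\pi_n(p)\le L^n(p)+C\frac{\ell_n}n\langle p\rangle^{1-\eta}+Cn^{-N}.$$
*Every event $\mathcal A$ with $P[\mathcal A]\ge p$ satisfies $E[\varphi^n;\mathcal A]\ge L^n(p)-Cn^{-1}\langle p\rangle^{1-\eta}-Cn^{-N}$.*

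*Proof.* Write $p=\Phi(-a)$. By monotonicity in $p$, it suffices to treat $|a|\le\Lambda\sqrt{\log n}-1$ with $\Lambda$ large. The second claim follows from Lemma A.2 and
$$E[\varphi^n;\mathcal A]\ge\varphi(a)p-E[(\varphi(a)-\varphi^n)^+].$$

For the first claim, let $\Pi_n(b)$ be the value $\tilde u^n(1)$ for $U(t)=\varphi(b)(t\wedge1)$. Convex duality gives
$$\pi_n(p)=\sup_b\{\varphi(b)p-\Pi_n(b)\}.$$
For this utility, $dG$ is the unit mass at $b$. If $\kappa=0$, then $\Pi_n(b)=E[(\varphi(b)-\varphi^n)^+]$. If $\kappa>0$, apply Proposition 4.3 with a small $\eta'$ in place of $\eta$ and with $\lambda=|b|\vee(2\theta+2)$. Here $r_M\le C\varphi(b)$, so (4.2) gives
$$0\le\mathcal E\le r_n(0)\log\frac{C\varphi(b)}{r_n(0)}\le Cn^{-1/2}\|G\|\log n .$$

Put $e_\pm=\exp(-(1\mp3\eta')a^2/2)$. In both cases Lemma A.2 yields, for $|b-a|\le1$,
$$\varphi(b)p-\Pi_n(b)=L^n(p)-\int_a^b(\varphi(t)-\varphi(b))g(t)\,dt+O\Big(e_+\frac{|b-a|}{\sqrt n}+e_+\frac{\ell_n}n\Big).$$
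The integral is at least $c\,e_-(b-a)^2$. Take $\eta'\le\eta/10$ so small that $e_+/e_-\le n^{1/4}$. The expression is then smaller at $b=a\pm1$ than at $b=a$. It is concave as a function of $\varphi(b)$, so its supremum is attained on $[a-1,a+1]$. This supremum is at most $L^n(p)+C\ell_nn^{-1}e_+^2/e_-$, and $e_+^2/e_-\le C\langle p\rangle^{1-\eta}$. □

### 5.2. From Layers to Laws

*Bold play* in an interval stakes $d/(B+\varepsilon)$, where $d$ is the distance from current wealth to the nearer endpoint. Wealth stays in the interval and is a submartingale.

For $0<s<1$, strict concavity gives $\max_\pm E[(1\pm\zeta/B)^s]<1$. Let $\vartheta$ lie strictly between this maximum and $1$. The new distance to the endpoints is at most the distance to the previously nearer one. For large $n$, the distance $d^{(k)}$ after $k$ periods therefore satisfies
$$E[(d^{(k)})^s]\le\vartheta^kd^s .\tag{5.1}$$
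If $\zeta$ is symmetric, every $\vartheta\in(e^{-\rho},1)$ is possible for a suitable $s$.

*Proof of Theorem 2.1.* By scaling, let $K=1$. We may assume $\eta\le1/2$. The lower bound follows from Lemma 5.1, since $f\in C^n(x)$ implies $x\ge\int_0^1E[\varphi^n;f>t]\,dt$.

For the upper bound, take $N$ integer and $\delta=n^{-2N}$. We claim that
$$c^n(S)\le\int_0^1\pi_{n'}\big((S(t)+\delta)\wedge1\big)\,dt+3\delta.\tag{5.2}$$
Here $n'=n$ if $\kappa=0$. Otherwise $n'=n-O(\log n)$, with $\varepsilon$ unchanged.

This claim suffices, by Lemma 5.1. Indeed, $L_0$, $L_1$, and $\langle p\rangle^{1-\eta}$ are Hölder continuous of order $1/2$. Also, shortening the horizon changes $\theta$ by $O(\log n/n)$, and $|\partial_\theta L_0|+|\partial_\theta L_1|+|L_1|\le C\langle p\rangle^{1-\eta}$.

1) *Complete markets.* Order the paths by increasing $\varphi^n$. Let $\mathcal A_t$ be the shortest initial segment of probability at least $S(t)$. Each path has exponentially small probability, so $P[\mathcal A_t]\le S(t)+\delta$. The payoff $\int_0^11_{\mathcal A_t}dt$ dominates $S$. By the Neyman–Pearson lemma, it costs $\int_0^1\pi_n(P[\mathcal A_t])\,dt$.

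2) *Incomplete markets.* Let $n'=n-2k$, with $k$ chosen below. Put $t_i=i\delta$ and $p_i=(S(t_{i-1})+\delta)\wedge1$ for $1\le i\le1/\delta$. Let $\bar\mu$ be the law on the grid $\{t_0,\dots,t_{1/\delta}\}$ with $\bar\mu([t_i,1])=p_i$.

Choose terminal wealths $X^i$ at date $n'$ with $E[X^i\wedge1]\ge p_i$ and cost at most $\pi_{n'}(p_i)+\delta$. The payoff $f=\delta\sum_i(X^i\wedge1)$ costs at most the integral in (5.2) plus $2\delta$. Moreover,
$$E[f\wedge t_j]\ge\delta\sum_{i\le j}p_i=\int(t\wedge t_j)\,\bar\mu(dt).$$
By concavity, this inequality extends to levels between grid points. So $f$ dominates $\bar\mu$ in the increasing concave order.

Strassen's theorem (Föllmer and Schied 2011, Theorem 2.57) gives a kernel $\mathsf K$ such that $E[\mathsf K(f,\cdot)]=\bar\mu$ and $\mathsf K(f,\cdot)$ has mean $f'\le f$. Write $\mathsf K(f,\cdot)$ as a mixture of laws with mean $f'$, each supported on at most two of its points $t\le t'$. The weights can be chosen measurably; for $t<f'<t'$, take them proportional to $(t'-t)\mathsf K(f,\{t\})\mathsf K(f,\{t'\})$.

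Now wait $k$ periods without trading, and use the indicators of $\{\zeta_j>0\}$ to select a pair of positive weight. Each pattern has probability at most $e^{-ck}$. The weights can thus be matched with total error $C\delta^{-2}e^{-ck}$.

In the last $k$ periods, use bold play in $[t,t']$, starting from $f'$. For $t<t'$, the submartingale property and (5.1) show that wealth ends above $t'-\delta$ with probability at least
$$\frac{f'-t}{t'-t}-\frac{\vartheta^k}{\delta}.$$
Take $k=\lceil C\log n\rceil$ so that both errors together are at most $\delta$, and add the cash amount $\delta$. The final payoff is at least $t_i$ with probability at least $p_i-\delta$. If $p_i=1$, it is at least $t_i$ surely. It therefore dominates $S$, which proves (5.2).

3) *Sharpness.* Consider $S=p1_{[0,1)}$. For $\kappa_3\neq0$, use $L_1(1/2)\ne0$. For $\kappa_3=0<\kappa$ and $p=1/2$, Proposition 4.1 gives
$$c^n(S)\ge\frac{\varphi(0)}2-\Pi_n(0)=c^0(S)+\frac{\kappa\theta g(\theta)}{8}\frac{\log n}n+O(1/n).$$
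In the symmetric binomial market, $c^n(S)=\pi_n(p)+O(n^{-2})$ near $p=1/2$. There $\pi_n$ is affine on an interval of length at least $cn^{-1/2}$, while $L_0''\ge c$. The largest error is thus at least $c/n$. □

### 5.3. From Laws to Values

*Proof of Theorem 2.4.* We compare two markets. For the first assertion, put $e_n=|\kappa_3|/\sqrt n+\ell_n/n$. For the second, put $e_n=\log n/n$. By Theorem 2.1, the price in either market lies between
$$\int_0^KL^-(S)\,dt-CKn^{-N}\quad\text{and}\quad\int_0^KL^+(S)\,dt+CKn^{-N},$$
where $L^\pm(p)=L^n(p)\pm Ce_n\langle p\rangle^{1-\eta}$. Given $f$ affordable in one market, we construct a payoff affordable in the other whose value is at least $V(f)-Ce_n$.

1) *Truncation.* By (A.2), all negative moments of $\varphi^n$ are bounded in $n$. Hölder's inequality gives $E[f^s]\le C$ for each $s<1$. Since $\gamma<\alpha$, there is $\eta_0\in(0,\alpha)$ with
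$$\int_0^\infty P[U(f)>u]^{\alpha-\eta_0}du\le C.\tag{5.3}$$
As $w_u(p)\le Cp^\alpha$, we get $V(f)-V(f\wedge K)\le CP[f>K]^{\eta_0}$. This is $O(1/n)$ for $K=n^{b}$ with $b$ large. Let $S$ be the survival function of $f\wedge K$.

2) *Lowering the law.* Put $\delta=n^{-1/\eta_0}$ and $N=b+2/\eta_0+1$. Take $\eta<\min\{\eta_0/2,\,1/(10N)\}$. With a constant $C_0$ to be chosen, define
$$T_0(p)=\big(p-C_0e_n\langle p\rangle^{1-2\eta}\big)^+,\qquad T(p)=(T_0(p)-\delta)^+ .$$
These maps are continuous and nondecreasing, so $T\circ S$ is a survival function.

Assumption 2.3 makes $w_u$ Hölder continuous of order $\alpha$. It also gives
$$w_u(p)-w_u((p-d)^+)\le Cd\langle p\rangle^{\alpha-1}\qquad(d\ge0);$$
use the slope bound if $d\le\langle p\rangle/2$ and Hölder continuity otherwise. Therefore
$$w_u(p)-w_u(T(p))\le Ce_np^{\alpha-2\eta}+C(p\wedge\delta)^\alpha\le Ce_np^{\alpha-\eta_0}.$$
By (5.3), every payoff that dominates $T\circ S$ has value at least $V(f)-Ce_n$.

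3) *The budget.* If $S(x/2)<\delta$, cash dominates $T\circ S$. Suppose $S(x/2)\ge\delta$.

We have $L_0'(p)\ge c\langle p\rangle^\eta$ and $|(L^+-L_0)'(p)|\le Cn^{-1/2}\langle p\rangle^{-\eta}$. On $\{\langle p\rangle\ge n^{-2N}\}$, our choice of $\eta$ thus gives $(L^+)'\ge c\langle p\rangle^\eta$ and $p-T_0(p)\le\langle p\rangle/2$. Outside this set, $L^+$ has total variation $O(n^{-N})$. Hence
$$L^+(p)-L^+(T(p))\ge c\int_{T(p)}^p\langle t\rangle^\eta dt-Cn^{-N}\ge cC_0e_n\langle p\rangle^{1-\eta}+c\delta^21_{\{p\ge\delta\}}-Cn^{-N}.$$
For large $C_0$, this gives $L^+(T(p))\le L^-(p)-c\delta^21_{\{p\ge\delta\}}+Cn^{-N}$. The price of $T\circ S$ in the other market is therefore at most $x-cx\delta^2+CKn^{-N}<x$. □

## 6. THE COST OF NONCONCAVITY

Throughout this section Assumption 2.6 holds.

Suppose first that $\kappa=0$. If a payoff lies in $(x_1,x_2)$ on two paths, transfer wealth between them at zero cost until one value reaches an endpoint. One of the two directions does not lower $E[U_c]$. We can thus leave at most one path in $(x_1,x_2)$, and that path has exponentially small probability. This proves the first assertion of Theorem 2.7. From now on, $\kappa>0$.

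### 6.1. Withdrawing a Layer Early

Let $[t_1,t_2]$ be an interval with $U_c(t_1)$ finite and $U_c(t_1)<U_c(t_2)$. The corresponding *layer* of wealth is $\chi(t)=(t-t_1)^+\wedge(t_2-t_1)$. Define concave functions $U_1,U_2$ by
$$U_1(t)=U_c\big((t_1+t)\wedge t_2\big)-U_c(t_1),\qquad U_c(t)=U_1(\chi(t))+U_2(t-\chi(t)).$$
Their conjugates satisfy $J_1+J_2=J$. In particular $U_c(t+t')\ge U_1(t)+U_2(t')$.

Subscripts $1$ and $2$ refer to these utilities. Let $\tilde u_1^{n-k}$ refer to the first $n-k$ periods, with $\varepsilon$ unchanged, and let $\tilde u^n$ refer to $U_c$. Put $Y''=\prod_{j>n-k}(1-\varepsilon\zeta_j)$.

**LEMMA 6.1.** *Let $2\le k\le C\log n$. Locally uniformly in $y$, there is a pricing density $Y'$ for the first $n-k$ periods such that the numbers*
$$E[J_1(yY')+J_2(yY'Y'')],\qquad \tilde u_1^{n-k}(y)+\tilde u_2^n(y),\qquad \tilde u^n(y)-\frac{\theta k}{2n}\,y\Delta_1(y)$$
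*differ by $O(\log k/n)$.*

*Proof.* Apply Proposition 4.1 over $n-k$ periods to the conjugate $t\mapsto J_1(t)+E[J_2(tY'')]$. It satisfies the required bounds uniformly in $n$. This defines $Y'$. We compare the three expansions (4.1).

The Black–Scholes and skewness terms are linear in the conjugate and smooth in $(y,\theta)$. Shortening the horizon lowers $\theta$ by $\theta k/(2n)+O(k^2/n^2)$, and $\partial_\theta E[J_1(y\varphi^0)]=y\Delta_1(y)$. For $J_2$, the factor $Y''$ restores the omitted periods up to $O(k^3n^{-3/2})$. This follows from Taylor's formula, since $Y''$ and the omitted lognormal factor both have mean one, variance $k\varepsilon^2+O(k^2\varepsilon^4)$, and third absolute central moment $O(k^3\varepsilon^3)$.

For the entropy terms, note that $Y''=1+O(k\varepsilon)$. The associated variable $A_y$ therefore moves by mean distance $O(k\varepsilon)$. By (A.1), $D_n$ changes by $O(\log k)$. Finally, the entropy of a mixture of two laws is within $\log2$ of the weighted average of their entropies. Hence $\Delta D_n$ is additive over $J_1+J_2$ up to $O(1)$. □

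### 6.2. How Long Gambling Must Take

Let $d(t)$ be the distance from $t$ to $\{x_1,x_2\}$. Let $Q$ be the measure with density $\varphi^n$. Under $Q$, the variables $\zeta_j+\varepsilon$ are i.i.d. with mean zero.

Since $\kappa>0$, the law of $\zeta$ charges three sets at positive mutual distances. Given $h_0>0$, this implies that for small $\delta$,
$$Q\big[d(t+H(\zeta+\varepsilon))\ge\delta\big]\ge c\qquad\text{for all }t\text{ and }|H|\ge h_0 .\tag{6.1}$$
Indeed, the $\delta$-neighborhood of an endpoint meets the image of at most one of the three sets.

**LEMMA 6.2.** *There is $\vartheta\in(0,1)$ with the following property. For each $\delta>0$, there is a function $0\le D\le Cd$ that vanishes near $x_1$ and $x_2$, is bounded away from zero on $\{d\ge\delta\}$, and satisfies, for large $n$,*
$$E_Q[D(t+H(\zeta+\varepsilon))]\ge\vartheta D(t)\qquad\text{for all }t,H\in\mathbb R.\tag{6.2}$$
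*If $\zeta$ is symmetric and $P[\zeta=B]=0$, every $\vartheta\in(0,e^{-\rho})$ has this property.*

*Proof.* Rescale so that $[x_1,x_2]=[0,1]$, and write $t'=t+H(\zeta+\varepsilon)$. In both constructions below, $D$ has a convex minorant that agrees with it outside $(0,1)$. Jensen's inequality then settles (6.2) for $t\notin(0,1)$.

1) *General noise.* Take $D=(d-\delta_1)^+$ with $\delta_1$ small. Suppose $|H|(B+1)\le1/8$. Either $t'$ stays on one side of $1/2$, where $D$ is convex, or $d(t')\ge1/4$ surely. For larger $|H|$, use (6.1). Since $D\le1/2$ on $(0,1)$, we obtain (6.2) with $\vartheta$ independent of $\delta_1$.

2) *Symmetric noise, small stakes.* Put $s(v)=(-v-1)^+\wedge1$. For a large parameter $L$, let
$$D_0(t)=\exp\Big(-\int_{\log d(t)}^0s(v/L)\,dv\Big)\quad\text{on }(0,1),$$
and $D_0=0$ elsewhere. On $(0,1)$, this function equals $1$ where $d\ge e^{-L}$, and is proportional to $d$ where $d\le e^{-2L}$.

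Fix $\vartheta<\vartheta_1<e^{-\rho}$. We claim that for large $L$,
$$E_Q[D_0(t')]\ge\vartheta_1D_0(t)\quad\text{if }0<t<1,\ \ \varepsilon\le\frac1L,\ \ |H|\le\Big(1+\frac1L\Big)\frac{d(t)}B .\tag{6.3}$$
Otherwise take violations with $L\to\infty$. By reflection, assume $t\le1/2$. Along a subsequence, $H/t\to h\in[-1/B,1/B]$ and $s(L^{-1}\log t)\to s_0\in[0,1]$.

Almost surely $0<1+h\zeta<2$. So $t'$ is eventually positive and bounded away from $1$, and $D_0(t')/D_0(t)\to(1+h\zeta)^{s_0}$. By Fatou's lemma, the lower limit of the expected ratios is at least $E[(1+h\zeta)^{s_0}]$. By concavity in $h$ and symmetry, this is at least $e^{-\rho}$, a contradiction.

3) *Symmetric noise, all stakes.* Fix such an $L$ and put
$$D=(D_0-\delta_1)^++C_1\big(\operatorname{dist}(\cdot,[0,1])-\delta_2\big)^+ .$$
Let $t\in(0,1)$ with $D(t)>0$, and first let $H$ be as in (6.3). If $d(t)\le e^{-2L}/4$, then $D$ is convex on the range of $t'$, and Jensen's inequality applies. If $d(t)>e^{-2L}/4$, then
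$$E_Q[D(t')]\ge\vartheta_1D_0(t)-\delta_1\ge\vartheta D(t)$$
for small $\delta_1$.

For larger stakes and large $n$, $t'$ leaves $[0,1]$ by at least $c\,d(t)$ with probability at least $c$, where $c$ depends on $L$. Since $D(t)>0$, the distance $d(t)$ is bounded away from zero. Taking $\delta_2$ small and then $C_1$ large gives $E_Q[D(t')]\ge1\ge D(t)$. Both $\delta_1$ and $\delta_2$ may be as small as we wish, which ensures positivity on $\{d\ge\delta\}$. □

**PROPOSITION 6.3.** *With $\vartheta$ as in Lemma 6.2,*
$$\liminf_{n\to\infty}\frac n{\log n}\big(u^n(x,U_c)-u^n(x,U)\big)\ge\frac{\theta\,\Gamma}{4\log(1/\vartheta)}.$$

*Proof.* Fix a small $\delta>0$. Use the layer $[x_1+\delta,x_2-\delta]$, so that $J_1(v)=(x_2-x_1-2\delta)(y_*-v)^+$. Put
$$k=\Big\lfloor\frac{(1-\delta)\log n}{2\log(1/\vartheta)}\Big\rfloor .$$
Let $X$ be any wealth process. In steps 1 and 2, all probabilities and expectations are conditional on date $n-k$. Put
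$$p=P[X_n>x_1+\delta]\wedge P[X_n<x_2-\delta].$$

1) We claim that
$$E[D(X_n)]\ge c\,\vartheta^kp/k.\tag{6.4}$$
Since $Y''=1+O(k\varepsilon)$, we may work under $Q$. By (6.2), $E_Q[D(X_n)]\ge c\vartheta^kQ[d(X_j)\ge\delta]$ for each $j\ge n-k$. This proves (6.4) if $d(X_{n-k})\ge\delta$.

Otherwise wealth starts in the $\delta$-neighborhood of one endpoint, and leaves it with probability at least $cp$. A step that can reach the neighborhood of the other endpoint has a stake bounded away from zero, so (6.1) applies to it. Thus, for any step from the first neighborhood, the probability of landing in $\{d\ge\delta\}$ is at least $c$ times the probability of leaving. Hence $\sum_jQ[d(X_j)\ge\delta]\ge cp$, and (6.4) follows.

2) We claim that for every $v>0$,
$$E[U(X_n)]-vX_{n-k}\le J_1(v)+E[J_2(vY'')].\tag{6.5}$$
Recall that $X_{n-k}=E[Y''X_n]$. If $y_*$ lies outside the interval spanned by $vY''$, then $J_1(v)=E[J_1(vY'')]$, and (6.5) is Fenchel's inequality.

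Otherwise $vY''=y_*+O(k\varepsilon)$. For $v'$ close to $y_*$ and all $t\ge0$, we have
$$U(t)-v't\le J_2(v')+(y_*-v')\chi(t)-cD(t).$$
Without the last term, this is Fenchel's inequality for $U_2$. Inside $(x_1,x_2)$, the last term is covered by $U_c-U$, which is bounded away from zero on compact subsets. Outside, it is covered by the slack in Fenchel's inequality, because the affine interval is maximal.

Insert $t=X_n$ and $v'=vY''$. Since $E[Y'']=1$,
$$E[(y_*-vY'')\chi(X_n)]\le J_1(v)+v\,\big|\operatorname{Cov}(Y'',\chi(X_n))\big|\le J_1(v)+Ck\varepsilon p .$$
Our choice of $k$ gives $k\varepsilon=o(\vartheta^k/k)$. So (6.4) proves (6.5).

3) Take $v=yY'$ and unconditional expectations. Lemma 6.1 and (4.11) give
$$u^n(x,U)\le u^n(x,U_c)-\frac{\theta k}{2n}\,y\,(x_2-x_1-2\delta)\,g(a_*+\theta)+O\Big(\frac{\log k}n\Big).$$
Let $n\to\infty$, and then $\delta\to0$. □

### 6.3. A Matching Strategy

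**PROPOSITION 6.4.** *With $\vartheta$ as in (5.1),*
$$\limsup_{n\to\infty}\frac n{\log n}\big(u^n(x,U_c)-u^n(x,U)\big)\le\frac{\theta\,\Gamma}{4\log(1/\vartheta)}.$$

*Proof.* Fix $\delta\in(0,y_*)$. Use the layer
$$[t_1,t_2]=[I(y_*+\delta),I(y_*-\delta)]\supseteq[x_1,x_2],$$
and put $k=\lceil\log n/(2\log(1/\vartheta))\rceil$.

1) *The strategy.* Keep two accounts. They follow the strategies of Proposition 4.1 with a common multiplier $y_n$. The first, $X^1$, trades for $U_1$ during $n-k$ periods and is chosen as in Lemma 4.5, with $s$ from (5.1). The second, $X^2$, trades for $U_2$ during all $n$ periods; it is zero if $U_2$ is constant. By the intermediate value theorem, we can choose $y_n\to y$ so that the initial capitals add up to $x$.

Put $\Xi=t_1+X^1_{n-k}$ and $\Upsilon=X_n^2-t_1$. If $\Xi\in(x_1,x_2)$, use the first account for bold play in that interval during the last $k$ periods. Otherwise leave that account idle. Call the resulting value $\Xi'$. Final wealth is $f=\Xi'+\Upsilon$.

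Bold play does not lower the expectation of $U_1$. Lemma 6.1 and $\tilde u^n(y_n)+xy_n\ge u^n(x,U_c)$ therefore give
$$E[U_c(f)]\ge u^n(x,U_c)-\frac{\theta k}{2n}\,y_n\Delta_1(y_n)-C\frac{\log k}n .\tag{6.6}$$

2) *Final wealth nearly avoids $(x_1,x_2)$.* Let $d_0$ be the distance to the complement of $(x_1,x_2)$. By (5.1) and Lemma 4.5,
$$E[d_0(\Xi')]\le C\vartheta^kE[d_0(\Xi)^s]\le C/n .$$

Let $v=y_nY'$, with $Y'$ from Lemma 6.1. Consider the nonnegative variables
$$\mathcal F_1=J_1(v)+vX^1_{n-k}-U_1(X^1_{n-k}),\qquad \mathcal F_2=J_2(vY'')+vY''X_n^2-U_2(X_n^2).$$
That lemma gives $E[\mathcal F_1+\mathcal F_2]\le C\log k/n$. The slopes of $U_2$ are at least $y_*+\delta$ to the left of $t_1$, and at most $y_*-\delta$ to its right. There are three cases.

- If $|v-y_*|\le\delta/2$, then $d_0(f)\le d_0(\Xi')+|\Upsilon|$, and $|\Upsilon|\le C\mathcal F_2$.
- If $v<y_*-\delta/2$, then $d_0(f)\le(x_2-\Xi')^++\Upsilon^-$. Here $(x_2-\Xi)^+\le C\mathcal F_1$ and $\Upsilon^-\le C\mathcal F_2$.
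- If $v>y_*+\delta/2$, then $d_0(f)\le(\Xi'-x_1)^++\Upsilon^+$. Here $(\Xi-x_1)^+\le C\mathcal F_1$ and $\Upsilon^+\le C\mathcal F_2$.

The variable $v$ is known at date $n-k$. Bold play increases the conditional means of $(x_2-\cdot)^+$ and $(\cdot-x_1)^+$ by a factor of at most $(1+\varepsilon)^k\le2$. Hence $E[d_0(f)]\le C\log k/n$.

3) *Conclusion.* Monotonicity of $U$ and Assumption 2.6 give $U_c-U\le Cd_0$. So (6.6) also holds with $E[U(f)]$ on the left. Finally, $y\Delta_1(y)\to\Gamma$ as $\delta\to0$, because the jump of $G$ at $a_*$ is $x_2-x_1$. □

*Proof of Theorem 2.7.* The complete case was treated at the start of this section. For $\kappa>0$, Propositions 6.3 and 6.4 give the order. For symmetric noise with $P[\zeta=B]=0$, let $\vartheta$ tend to $e^{-\rho}$ in both. □

## 7. CONCLUSION

For bounded i.i.d. noise, skewness determines the first correction to the Black–Scholes prices of laws, and incompleteness contributes at most $O(\log n/n)$. For expected utility under Assumption 2.6, this contribution has two sources. Imperfect hedging is measured by an entropy. Leaving the nonconcave region requires a final phase of gambling whose length is logarithmic in $n$.

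Our exact constants concern expected utility. For distorted probabilities we prove error bounds only. The constant in Theorem 2.7 remains open for asymmetric noise, for noise with atoms at its extreme values, and for utilities that jump at $x_2$.

## APPENDIX: AUXILIARY RESULTS

For integer-valued variables with finite mean, comparison with a two-sided geometric law gives
$$|\mathcal H(Z)-\mathcal H(Z')|\le\mathcal H(Z-Z')\le C+\log\big(1+E|Z-Z'|\big).\tag{A.1}$$

**LEMMA A.1.** *If $F$ is the convolution of $g_t$ with a positive measure, then for $k\ge0$ and $q\ge1$,*
$$|F^{(k)}(z+u)|\le C\,t^{-k/2}e^{Cu^2/t}\,F(z)^{1-1/q}\,(g_t*F)(z)^{1/q},$$
*where $C$ depends only on $k$ and $q$.*

*Proof.* Young's inequality gives $|g_t^{(k)}(v+u)|\le Ct^{-k/2}e^{Cu^2/t}g_t(v)e^{v^2/(4qt)}$. Apply Hölder's inequality and the identity $g_t(v)e^{v^2/(4t)}=\sqrt2\,g_{2t}(v)$. □

**LEMMA A.2.** *Let $Y$ be $\varphi^n$ or $e^{-\varepsilon\Sigma_n}$, and define $T$ by $Y=\varphi(T)$. Uniformly in $a\in\mathbb R$ and $2\theta+2\le\lambda\le\Lambda\sqrt{\log n}$,*
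$$\begin{aligned}E[(\varphi(a)-Y)^+]={}&\varphi(a)\Phi(-a)-\Phi(-a-\theta)+\frac{\theta\kappa_3}{6\sqrt n}(a+2\theta)g(a+\theta)\\&+O\big(n^{-1}\lambda^6\varphi(a)e^{\lambda^2/2-\lambda|a|}\big).\end{aligned}$$
*For the reference walk and each fixed $\lambda$, the density of $T$ is $g(a)+O(n^{-1/2}e^{-\lambda|a|})$.*

*Proof.* This is an Edgeworth expansion. We give details because no nonlattice condition is assumed.

A step $\tau(\zeta)$ or $\tau^\circ$ has mean $\varepsilon/2+\varepsilon^2\kappa_3/3+O(\varepsilon^3)$, variance $1+\varepsilon\kappa_3+O(\varepsilon^2)$, and third cumulant $\kappa_3+O(\varepsilon)$. So for complex $|s|\le c\sqrt n$,
$$\mathcal M(s):=E[e^{sT}]=\exp\Big(\frac{s^2}2+\frac{\kappa_3s(s+\theta)(s+2\theta)}{6\sqrt n}+O\Big(\frac{(1+|s|)^4}n\Big)\Big).\tag{A.2}$$
Laplace inversion gives
$$E[(\varphi(a)-Y)^+]=\frac{\varphi(a)}{2\pi\mathrm i}\int_{\operatorname{Re}s=\lambda}\frac{\theta e^{-sa}\mathcal M(s)}{s(s+\theta)}\,ds .$$
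The stated main terms result from replacing $\mathcal M$ by
$$\widetilde{\mathcal M}(s)=e^{s^2/2}\Big(1+\frac{\kappa_3s(s+\theta)(s+2\theta)}{6\sqrt n}\Big).$$
The difference $\mathcal M-\widetilde{\mathcal M}$ vanishes at $0$ and $-\theta$. For $a<0$, we may therefore move the error integral to $\operatorname{Re}s=-\lambda$.

Write $s=\pm\lambda+\mathrm it$. For $|t|\le c\sqrt n$ with small $c$, (A.2) gives
$$|\mathcal M(s)-\widetilde{\mathcal M}(s)|\le Cn^{-1}|s|^6e^{\lambda^2/2-t^2/4}.$$
For larger $|t|$, the contribution of $\widetilde{\mathcal M}$ is negligible. Moreover $|\mathcal M(s)|\le Ce^{\lambda^2/2}|\hat p(t/\sqrt n)|^n$, where $\hat p$ is the characteristic function of an exponentially tilted step.

Near zero, $|\hat p(u)|\le e^{-u^2/4}$. Let $\omega$ be a triangular function supported in that neighborhood. Its Fourier transform is nonnegative, and $|\hat p|^{2k}$ is a characteristic function. Hence, for every $u_0$,
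$$\int\omega(u-u_0)|\hat p(u)|^{2k}du\le\int\omega(u)|\hat p(u)|^{2k}du\le Ck^{-1/2}.$$
Thus $|\hat p|^n$ has integral $O(n^{-1/2})$ over every unit interval, and
$$\int_{|t|>c\sqrt n}|\hat p(t/\sqrt n)|^n\,t^{-2}dt=O(1/n).$$
This proves the first assertion.

For the second, invert $\mathcal M(s)-e^{s^2/2}$ on the same lines. Use (A.2) for $|t|\le c\sqrt n$. Elsewhere use $|\hat p(u)|\le e^{-\sigma^2u^2/2}$, which holds because the reference step has a Gaussian component. □
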